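\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\boeta}{\boldsymbol{\eta}}
\newcommand{\bbtau}{\bar{\boldsymbol{\tau}}}
\newcommand{\bhtau}{\hat{\boldsymbol{\tau}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{On the limits of variance estimators in finely stratified experiments: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each block of an experiment has a single treated or a single control individual, variances cannot be estimated within blocks. Fogarty proposed two conservative variance estimators built from a regression across blocks. He found their probability limits, and concluded that including covariates does no harm asymptotically. We give a short proof of this theorem under its original conditions. The idea is to work with standard errors, which are lengths of vectors, in place of their squares. Since the leverages sum to the number of regressors, the triangle inequality shows that each standard error is close to a rescaled length of the ordinary residual vector. No regression coefficient needs to converge, and the leverages need not vanish. The argument gives a rate of convergence, and for the first estimator it needs no assumption on the block sizes or on the values of the covariates.
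\end{abstract}

\section{Introduction}
\subsection{Variance estimation in finely stratified experiments}

In a paired experiment, the usual variance estimator for the difference-in-means is biased upwards, by an amount reflecting how much the treatment effect varies across pairs \citep{ima08}. \citet{fog17} showed that the variation explained by covariates can be removed from this bias. He regresses the weighted block-level estimates on a fixed matrix $Q$, and corrects for leverage either before or after taking residuals. His main result, Theorem 2 with Corollary 1, says that the large-sample bias of either estimator is the mean squared residual from the same regression run on the weighted true effects. Our references to that work are to the preprint of June 2017.

The original proof expands the estimator using the formula $Q(Q^TQ)^{-1}Q^T$ and passes to the limit factor by factor. It calls for a law of large numbers for the cross product of the responses with each regressor, another for the squared responses, limits for the Gram matrices, and vanishing leverages so that the corrections can be dropped. It is written out for the first estimator, with the second left as analogous. Vanishing of the leverages does not in fact follow from the stated conditions when block sizes are unequal; see \S\ref{sec:triplets}.

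The closest later work is that of \citet[Theorem 4.2]{bai25} and \citet[Appendix B]{bai26}. They find the limiting expectation of the first estimator when all blocks have the same size, again assuming convergence of moments involving the covariates. \citet{zhu23} adapt the first estimator to inexactly matched observational studies. We know of no later argument covering both estimators and unequal block sizes.

\subsection{An insight from the geometry of least squares}

Let $H$ be an orthogonal projection of rank $L$. Its diagonal entries $h_i$ are called leverages. Two facts about them are classical \citep[see, for example,][]{hoa78}. First, $\sum_i h_i=L$, as the trace of a projection is its rank. Second, the $i$th columns of $H$ and $I-H$ have lengths $\sqrt{h_i}$ and $\sqrt{1-h_i}$, as both matrices are symmetric and idempotent.

Dividing the $i$th response by $\sqrt{1-h_i}$ before taking residuals therefore amounts to stretching the $i$th column of $I-H$ to unit length. This moves the column by at most $h_i$. All the columns together move by at most $L$, however large any one leverage may be. The same identity $\sum_i h_i=L$ controls the correction made after taking residuals, and also the amount of noise that the regression can absorb. These three uses of one identity replace the factor-by-factor analysis. The one probabilistic step kept from the original argument is Chebyshev's inequality for the sum of squared responses \citep[Lemma 3]{fog17}, which we prove again.

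\section{The sample average treatment effect}
\subsection{Notation}

Block $i=1,\ldots,B$ holds $n_i$ individuals, and $N=\sum_i n_i$. Independently across blocks, a uniformly chosen set of $n_{1i}\geq1$ individuals is treated, leaving $n_{0i}=n_i-n_{1i}\geq 1$ controls. Write $Z_{ij}$ for the treatment indicator of individual $j$ in block $i$, so that $\E Z_{ij}=n_{1i}/n_i$. This individual has potential outcomes $r_{1ij},r_{0ij}$ and covariates $x_{ij1},\ldots,x_{ijK}$. These are held fixed, and all probability statements refer to the random assignment alone. We use $\|\cdot\|$ for Euclidean length, $\|\cdot\|_\infty$ for the largest absolute entry, and $\be$ for the vector of ones.

\subsection{The estimand and its estimator}

The average effect in block $i$ and its unbiased estimator are
\begin{align*}
\bar\tau_i=\frac1{n_i}\sum_{j=1}^{n_i}(r_{1ij}-r_{0ij}),\qquad
\hat\tau_i=\sum_{j=1}^{n_i}\left\{\frac{Z_{ij}r_{1ij}}{n_{1i}}-\frac{(1-Z_{ij})r_{0ij}}{n_{0i}}\right\}.
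\end{align*}
Let $W$ be the diagonal matrix of the weights $w_i=Bn_i/N$, and set
\begin{align*}
\bu=W\bhtau,\qquad \bth=W\bbtau,\qquad v_i=\var(u_i).
\end{align*}
The entries of $\bu$ are independent, and $\E\bu=\bth$. The sample average treatment effect $\bar\Delta=B^{-1}\sum_i\theta_i$ is estimated by $\hat\Delta=B^{-1}\sum_iu_i$, for which $\var(\sqrt B\hat\Delta)=B^{-1}\sum_iv_i$.

\section{Conservative variance estimators and their limits}
\subsection{Two standard errors as lengths}

Let $Q$ be a nonrandom matrix with $B$ rows and rank $L$, and let $H_Q=(h_{Qij})$ be the orthogonal projection onto its column space. When $Q$ is clear from context we write $H=H_Q$, $h_i=h_{Qii}$ and $P=I-H$, and let $\bp_i$ be the $i$th column of $P$. With $y_i=\hat\tau_i/\sqrt{1-h_i}$, Fogarty's estimators are
\begin{align*}
S_1^2(Q)=\frac1{B^2}\mathbf{y}^TWPW\mathbf{y}=\frac1{B^2}\bigg\|\sum_{i=1}^B\frac{u_i\bp_i}{\sqrt{1-h_i}}\bigg\|^2,
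\qquad
S_2^2(Q)=\frac1{B^2}\sum_{i=1}^B\frac{(P\bu)_i^2}{(1-h_i)^2}.
\end{align*}
They are defined only when every $h_i<1$, and this is understood throughout.

\begin{proposition}\label{prop:length}
For every $Q$ and every treatment assignment,
\begin{align*}
\Big|BS_1(Q)-\|P\bu\|\Big|\leq L\|\bu\|_\infty,\qquad
\Big|BS_2(Q)-\|P\bu\|\Big|\leq \frac{L\|P\bu\|_\infty}{1-\max_ih_i}.
\end{align*}
\end{proposition}
\begin{proof}
We have $P\bu=\sum_iu_i\bp_i$. Since $\|\bp_i\|=\sqrt{1-h_i}$, dividing the $i$th term by $\sqrt{1-h_i}$ moves it a distance $(1-\sqrt{1-h_i})|u_i|\leq h_i|u_i|$. Likewise, dividing the $i$th entry of $P\bu$ by $1-h_i$ moves it a distance $h_i|(P\bu)_i|/(1-h_i)$. In each case, sum over $i$ using the triangle inequality and $\sum_ih_i=L$.
\end{proof}

\subsection{Asymptotic behavior of the variance estimators}

Two choices of $Q$ are to be compared. The first ignores the covariates: $Q_1=[\be,W\be-\be]$, with the second column omitted when block sizes are equal. The second is $Q_2=[Q_1,M]$, where $M=(I-H_{Q_1})W\bar X$ and $\bar X$ is the $B\times K$ matrix of block means $\bar x_{ik}=n_i^{-1}\sum_jx_{ijk}$. As $M$ is orthogonal to $Q_1$,
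\begin{align}\label{eq:split}
H_{Q_2}=H_{Q_1}+H_M.
\end{align}
We take a sequence of experiments with $B\to\infty$ and $K$ fixed, under the conditions of \citet{fog17}.

\begin{condition}\textit{(Block sizes).}\label{c:size}
For some constant $C_1$, $n_i<C_1$ for all $i$ and $B$.
\end{condition}
\begin{condition}\textit{(Fourth moments).}\label{c:mom}
For some constant $C_2$ and all $B$, $B^{-1}\sum_i\sum_jw_i^4a_{ij}^4/n_i<C_2$, where $a_{ij}$ stands for any one of $r_{1ij}$, $r_{0ij}$, $\bar\tau_i$, $x_{ij1},\ldots,x_{ijK}$.
\end{condition}
\begin{condition}\textit{(Limiting moments).}\label{c:lim}
The averages over blocks of $\theta_i$, $w_i\theta_i$, $\theta_i^2$ and $v_i$ have finite limits. Also $B^{-1}M^T\bth\to\boeta_M$ and $B^{-1}M^TM\to\Sigma_M$, with both limits finite and $\Sigma_M$ invertible.
\end{condition}

Put $\bbeta_M=\Sigma_M^{-1}\boeta_M$, and denote the mean squared residual of the weighted true effects by
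\begin{align*}
b(Q)=B^{-1}\|P\bth\|^2=B^{-1}\bbtau^TW(I-H_Q)W\bbtau.
\end{align*}

\begin{theorem}\label{thm:main}
Under Conditions 1--3, for $\ell=1,2$ and $Q=Q_1,Q_2$,
\begin{align}\label{eq:main}
BS_\ell^2(Q)-\var(\sqrt B\hat\Delta)=b(Q)+O_p(B^{-1/4}),
\end{align}
and $b(Q_1)-b(Q_2)\to\bbeta_M^T\Sigma_M\bbeta_M$. For $\ell=1$, (\ref{eq:main}) holds for any nonrandom matrices $Q$ of bounded rank, assuming only the bounds on $r_{1ij}$ and $r_{0ij}$ in Condition \ref{c:mom}.
\end{theorem}

The proof is in the appendix. Letting $B\to\infty$ gives Theorem 2 and Corollary 1 of \citet{fog17} in their original form.

\begin{corollary}\label{cor:main}
Under Conditions 1--3, for $\ell=1,2$,
\begin{align*}
BS_\ell^2(Q_1)-\var(\sqrt B\hat\Delta)&\overset{p}{\to}\lim b(Q_1),\\
BS_\ell^2(Q_2)-\var(\sqrt B\hat\Delta)&\overset{p}{\to}\lim b(Q_2)=\lim b(Q_1)-\bbeta_M^T\Sigma_M\bbeta_M,
\end{align*}
whenever $\lim b(Q_1)$ exists. Whether or not it exists,
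\begin{align*}
BS_\ell^2(Q_1)-BS_\ell^2(Q_2)\overset{p}{\to}\bbeta_M^T\Sigma_M\bbeta_M\geq0.
\end{align*}
\end{corollary}

The original statement names $\lim b(Q_1)$, and so presupposes that it exists. Nothing is lost by making this explicit: by (\ref{eq:main}), the left-hand sides converge in probability to constants only if it does.

\section{Illustrations}
\subsection{Leverages that do not vanish}\label{sec:triplets}

Suppose the experiment consists of two triplets and $B-2$ pairs, which Conditions 1--3 allow. The column space of $Q_1$ is spanned by the indicators of the two block sizes, so each triplet has leverage $1/2$ for every $B$. An argument that sends all the leverage corrections to one misses this design. Theorem \ref{thm:main} covers it with no special treatment.

With a single triplet, its leverage is one and the estimators are undefined. Any block with $h_i=1$ has $\bp_i=0$ and $(P\bu)_i=0$, so it is natural to omit its term from both estimators. Our proofs hold under this convention too, with $\max_ih_i$ taken over the remaining blocks.

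\subsection{Why the second estimator needs more}

For $\ell=2$ the proof uses one more lemma, which depends on the form of $Q_1$ and $Q_2$. Some such input is unavoidable, because (\ref{eq:main}) can fail for $\ell=2$ even when $Q$ has two columns with bounded entries.

Take an odd number $B$ of pairs, with $\theta_1=0$ and $\theta_i=(-1)^i$ for $i\geq2$. Let $r_{1ij}=\theta_i$ and $r_{0ij}=0$, so that $\bu=\bth$ and $\var(\hat\Delta)=0$. Let $Q=[\be,\mathbf q]$, where $q_1=1$ and $q_i=\theta_i/\sqrt{B-1}$ for $i\geq2$. Then
\begin{align*}
h_1=\frac1B+\frac{(1-1/B)^2}{2-1/B}\to\frac12,
\end{align*}
and $P\mathbf q=0$ gives $P\bth=-\sqrt{B-1}\,\bp_1$. Hence $b(Q)=(1-1/B)(1-h_1)\to1/2$. Yet the first block alone contributes $1-1/B$ to $BS_2^2(Q)$. For $Q_1$, such behavior is excluded because block sizes are integers.

\section{Discussion}

The proof shows what each condition is for. The fourth moments of the outcomes give the expansion for $S_1^2$ on their own. Bounded block sizes, the fourth moments of the covariates and the invertibility of $\Sigma_M$ keep any one block from dominating $S_2^2$. The limits $\boeta_M$ and $\Sigma_M$ identify the gain from using covariates.

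The remaining limit statements of \citet{fog17} about the sample average treatment effect also follow quickly. His estimator $S_3^2$ replaces $(1-h_i)^2$ in $S_2^2$ by $1-h_i$. Thus $\|P\bu\|\leq BS_3\leq BS_2$, and (\ref{eq:main}) holds for $\ell=3$ and $Q=Q_1,Q_2$ as well. His Theorem 1, on the asymptotic normality of $\hat\Delta$, is an application of Lyapunov's theorem, for which we claim nothing new. By (\ref{eq:fourth}) below, $\sum_i\E(u_i-\theta_i)^4\leq16\sum_i\E u_i^4=O(B)$. This is $o\{(\sum_iv_i)^2\}$ when $\lim B^{-1}\sum_iv_i>0$, and Chebyshev's inequality handles the degenerate case.

\appendix
\section{Lemmas}

We first bound the moments of $\bu$. Apply $(a-b)^4\leq8(a^4+b^4)$ to $\hat\tau_i$, and then Jensen's inequality to the mean in each arm. By Condition \ref{c:mom},
\begin{align}\label{eq:fourth}
\sum_i\E u_i^4\leq8\sum_{i,j}w_i^4\,\E\left\{\frac{Z_{ij}r_{1ij}^4}{n_{1i}}+\frac{(1-Z_{ij})r_{0ij}^4}{n_{0i}}\right\}
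=8\sum_{i,j}w_i^4\,\frac{r_{1ij}^4+r_{0ij}^4}{n_i}\leq16C_2B.
\end{align}
Since $\|\bu\|_\infty^4\leq\sum_iu_i^4$, $v_i^2\leq\E u_i^4$, $\|\bu\|^4\leq B\sum_iu_i^4$ and $\|\bth\|^4\leq\E\|\bu\|^4$, it follows that
\begin{align}\label{eq:orders}
\|\bu\|_\infty=O_p(B^{1/4}),\quad \max_iv_i=O(B^{1/2}),\quad \|\bu\|=O_p(B^{1/2}),\quad \|\bth\|=O(B^{1/2}).
\end{align}

\begin{lemma}\label{lem:rss}
If (\ref{eq:fourth}) holds and $L$ is bounded, then $\|P\bu\|^2=\sum_iv_i+\|P\bth\|^2+O_p(B^{3/4})$.
\end{lemma}
\begin{proof}
By independence,
\begin{align*}
\var(\|\bu\|^2)\leq\sum_i\E u_i^4=O(B),\qquad \E\|H(\bu-\bth)\|^2=\sum_ih_iv_i\leq L\max_iv_i=O(B^{1/2}).
\end{align*}
The first bound gives $\|\bu\|^2=\sum_iv_i+\|\bth\|^2+O_p(B^{1/2})$. The second gives $\|H\bu\|=\|H\bth\|+O_p(B^{1/4})$, and hence $\|H\bu\|^2=\|H\bth\|^2+O_p(B^{3/4})$, because $\|H\bth\|\leq\|\bth\|=O(B^{1/2})$. Subtract, and apply Pythagoras' theorem.
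\end{proof}

The next lemma is needed only for $\ell=2$.

\begin{lemma}\label{lem:fit}
Under Conditions 1--3, $\|H_Q\bu\|_\infty=O_p(B^{1/4})$ and $\limsup_{B}\max_ih_{Qii}<1$ for $Q=Q_1,Q_2$.
\end{lemma}
\begin{proof}
For $Q_1$, it suffices by (\ref{eq:orders}) to show that, for every $i$,
\begin{align}\label{eq:Q1}
\sum_j|h_{Q_1ij}|\leq1+2C_1,\qquad h_{Q_1ii}\leq\frac1B+\frac{C_1^2}{C_1^2+1/2}.
\end{align}
With equal block sizes every entry is $1/B$, and both bounds hold. Otherwise $h_{Q_1ij}=1/B+d_id_j/\|\mathbf d\|^2$, where $d_i=n_i-N/B$ and $|d_i|<C_1$. Because block sizes are integers,
\begin{align*}
\sum_j|d_j|\leq\frac1B\sum_{j,k}|n_j-n_k|\leq\frac1B\sum_{j,k}(n_j-n_k)^2=2\|\mathbf d\|^2,
\end{align*}
which gives the first bound. The blocks other than $i$ cannot all have one size, or the indicator of block $i$ would lie in the column space of $Q_1$ and its leverage would be one. So $|d_j-d_k|\geq1$ for some $j,k\neq i$. Then $\|\mathbf d\|^2\geq d_i^2+1/2$, which gives the second bound.

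For $Q_2$, by (\ref{eq:split}) it remains to treat $H_M$. Jensen's inequality and Condition \ref{c:mom} give $(w_i\bar x_{ik})^4\leq C_2B$. By the first bound in (\ref{eq:Q1}), the entries of $M=(I-H_{Q_1})W\bar X$ are then uniformly $O(B^{1/4})$. Condition \ref{c:lim} gives $(M^TM)^{-1}=O(B^{-1})$, so the diagonal of $H_M=M(M^TM)^{-1}M^T$ satisfies $\max_ih_{Mii}=O(B^{-1/2})\to0$. Finally, row $i$ of $H_M$ has length $h_{Mii}^{1/2}$, so $\|H_M\bu\|_\infty\leq\max_ih_{Mii}^{1/2}\,\|\bu\|=O_p(B^{1/4})$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The ranks of $Q_1$ and $Q_2$ are at most $K+2$, so $L$ is bounded in every case. Proposition \ref{prop:length} gives
\begin{align*}
BS_\ell(Q)=\|P\bu\|+O_p(B^{1/4}).
\end{align*}
For $\ell=1$ this uses only (\ref{eq:orders}). For $\ell=2$ it also uses Lemma \ref{lem:fit}, with $\|P\bu\|_\infty\leq\|\bu\|_\infty+\|H\bu\|_\infty$. As $\|P\bu\|\leq\|\bu\|=O_p(B^{1/2})$, squaring and applying Lemma \ref{lem:rss} yields
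\begin{align*}
B^2S_\ell^2(Q)=\sum_iv_i+\|P\bth\|^2+O_p(B^{3/4}).
\end{align*}
Dividing by $B$ proves (\ref{eq:main}). Lastly, by (\ref{eq:split}) and Condition \ref{c:lim},
\begin{align*}
b(Q_1)-b(Q_2)=\frac{\bth^TM}{B}\left(\frac{M^TM}{B}\right)^{-1}\frac{M^T\bth}{B}\to\boeta_M^T\Sigma_M^{-1}\boeta_M=\bbeta_M^T\Sigma_M\bbeta_M.\tag*{$\square$}
\end{align*}

\begin{thebibliography}{9}
\bibitem[Bai et al.(2025)]{bai25}
Bai, Y., Huang, X., Romano, J.~P., Shaikh, A.~M., and Tabord-Meehan, M. (2025). A new design-based variance estimator for finely stratified experiments. arXiv:2503.10851.

\bibitem[Bai et al.(2026)]{bai26}
Bai, Y., Huang, X., Romano, J.~P., Shaikh, A.~M., and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

\bibitem[Fogarty(2017)]{fog17}
Fogarty, C.~B. (2017). On mitigating the analytical limitations of finely stratified experiments. arXiv:1706.06469. Later published in \emph{Journal of the Royal Statistical Society, Series B}, 80(5):1035--1056, 2018.

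\bibitem[Hoaglin and Welsch(1978)]{hoa78}
Hoaglin, D.~C. and Welsch, R.~E. (1978). The hat matrix in regression and ANOVA. \emph{The American Statistician}, 32(1):17--22.

\bibitem[Imai(2008)]{ima08}
Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. \emph{Statistics in Medicine}, 27(24):4857--4873.

\bibitem[Zhu et al.(2023)]{zhu23}
Zhu, J., Zhang, J., Guo, Z., and Heng, S. (2023). Randomization-based inference for average treatment effects in inexactly matched observational studies. arXiv:2308.02005.
\end{thebibliography}

\end{document}
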